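# A polynomial-time method for multi-stage stochastic semidefinite optimization with continuous distributions in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we show that multi-stage stochastic semidefinite programs with continuously distributed data can be solved to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$, provided that the total number of scalar decision variables and random parameters is fixed. We assume that the cost is a sum of semialgebraic terms which, on the feasible set, are bounded by a polynomial in the random parameters. We also assume that the density has efficiently computable semialgebraic approximations, as Gaussian densities do. No convexity, smoothness, strict feasibility or complete recourse is needed. The method rests on a theorem that replaces the parametric integral of a bounded semialgebraic function by a uniformly accurate piecewise rational function of polynomial size. We also show that the problem is #P-hard if any one of the horizon, the number of random parameters, and the number of recourse variables is unrestricted.

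**Keywords** Semidefinite programming · Multi-stage stochastic programming · Continuous distributions · Rational approximation · Polynomial-time complexity

**Mathematics Subject Classification** 90C15 · 90C22 · 90C60 · 14P10 · 41A20

## 1 Introduction

We consider the multi-stage stochastic semidefinite program with continuously distributed data:

$$\inf\ \ \mathbb E\, f(x^\zeta;\zeta) \tag{1}$$

$$\text{s.t.}\ \ F(x^\zeta;\zeta)\succeq 0\quad\text{almost surely}, \tag{2}$$

$$x_t^\zeta \text{ is a Borel function of } \zeta^t,\quad t=1,\dots,T, \tag{3}$$

where $F$ is a symmetric $k\times k$ matrix of polynomials, the random vector $\zeta=(\zeta_2,\dots,\zeta_T)\in\mathbb R^d$ has a density $\pi$, and $\zeta^t:=(\zeta_2,\dots,\zeta_t)$. The subvector $\zeta_t\in\mathbb R^{d_t}$, $d_t\ge1$, is revealed just before the decision $x_t\in\mathbb R^{n_t}$ is taken. Thus (3) expresses nonanticipativity, and $x_1$ is deterministic. A map $\zeta\mapsto x^\zeta$ satisfying (3) is a *policy*. We call $N:=n_1+\dots+n_T+d$ the *dimension* of the problem. Note that $T\le N+1$.

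When there are finitely many scenarios, convex problems of this kind can be solved by barrier methods [1–3]. In particular, Gafour and Alzalg [1] give a bound that is polynomial in $k$, in $\log(1/\epsilon)$, and in the number $s$ of scenarios. They close by asking about semidefinite optimization in infinite dimensions. A continuous distribution produces such a problem, since the policies form a function space.

Discretizing the distribution loses the logarithmic dependence on the accuracy. For example, if $\zeta$ is uniform on $[0,1]$, then $\mathbb E|x-\zeta|=x^2-x+1/2$ on $[0,1]$. A distribution with $s$ atoms gives a function that is affine on an interval of length at least $1/(s+1)$. Reproducing this objective within $\epsilon$ therefore requires $s+1\ge(8\epsilon)^{-1/2}$.

There are three main approaches to continuous distributions: sampling, cutting planes, and exact integration. The general bounds for sampling [4] and for stochastic dual dynamic programming [5] grow like a power of $1/\epsilon$; see [6] for recent progress on the dependence on the horizon. The closest result to ours belongs to the third approach. Forcier, Gaubert and Leclère [7] obtain bounds polynomial in $\log(1/\epsilon)$ for multi-stage *linear* programs with fixed horizon and recourse dimensions. In their model the costs may be continuously distributed, but the constraint data have finite support, which keeps the cost-to-go functions polyhedral. To our knowledge, no such bound was known for an arbitrary fixed horizon and continuously distributed constraints, even for linear programs with uniform right-hand sides.

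Two difficulties arise in that setting. First, the integrands have singularities whose positions depend on earlier decisions. Second, minimization and integration preserve different classes of functions. Semialgebraic functions are closed under minimization, but their parametric integrals are in general transcendental [8]. A single semialgebraic volume can be computed rapidly to high precision [9], whereas dynamic programming needs the integral as a *function* that can be minimized and integrated again. Koiran [10] approximates parametric volumes by first-order formulas, but their length grows polynomially in $1/\epsilon$. Yomdin [11] and Binyamini and Novikov [12] cover bounded semialgebraic sets, up to an $\epsilon$-small remainder, by polylogarithmically many analytic charts. Their work motivates ours, although we do not use their theorems.

We handle the first difficulty by a quadrature rule whose nodes follow the singularities. The rule produces a sum of many algebraic functions, and such a sum can have exponential algebraic degree. Our main step is to replace each term by a piecewise rational function, because degrees of rational functions only add under summation. Under Assumptions 2.1 and 2.2 below, we obtain the following results.

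- For fixed $N$, one can decide feasibility and compute an almost surely feasible, $\epsilon$-optimal policy in time polynomial in the input length and $\log(1/\epsilon)$ (Theorem 6.2). The order $k$ and the degrees of the data are unrestricted.
- For problems affine in $x$, the first stage may have any dimension, provided its feasible region is given explicitly with an inner and an outer ball (Theorem 6.3).
- A first-stage value function that is Hölder continuous on a cube has rational approximations there of degree $m$ with error $O(\exp(-m^c))$, for some $c>0$ (Theorem 6.4).

We use the following conventions. Polynomials have integer coefficients, after clearing denominators, and are written densely. A semialgebraic set is given by a Boolean combination of polynomial sign conditions, and a semialgebraic function is given by its graph. "Polynomial time" refers to bit operations and means polynomial in the input length and the precision $p$ when the number of variables is fixed. We write $u_+:=\max\{u,0\}$.

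Section 2 states the assumptions and the algebraic tools. Section 3 proves the approximation theorem, and Section 4 applies it to integrals. Section 5 gives the algorithm, which is analyzed in Section 6. Section 7 contains the hardness results, and Section 8 concludes.

## 2 Semialgebraic data

Let $\mathcal K:=\{(x;\zeta):F(x;\zeta)\succeq0\}$ and $\Xi:=\{\zeta:\pi(\zeta)>0\}$. We have $F\succeq0$ exactly when all coefficients of $u\mapsto\det(uI+F)$ are nonnegative. Hence a semialgebraic description of $\mathcal K$ is computable in polynomial time. Except in Theorem 6.3, $\mathcal K$ may in fact be any semialgebraic set. We make two assumptions.

**Assumption 2.1** *The set $\Xi$ is semialgebraic, and $f=\sum_j f_j$ is a finite sum of semialgebraic functions. Integers $K\ge1$ (in binary) and $\kappa\ge0$ (in unary) are given such that*

$$\sum_j|f_j(x;\zeta)|\le\Lambda(\zeta):=K(1+\|\zeta\|^2)^\kappa\qquad\text{for }(x;\zeta)\in\mathcal K,\ \zeta\in\Xi .$$

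Let $L$ be the total length of the input, including these data and the parameters of $\pi$.

**Assumption 2.2** *A fixed algorithm computes, in time polynomial in $L$ and $p$, a semialgebraic function $\pi_p$ and a positive integer $K_p$ such that $|\pi_p|\le K_p$, $\pi_p=0$ outside $[-K_p,K_p]^d$, and $\int\Lambda\,|\pi-\pi_p|\,d\zeta\le2^{-p}$.*

Assumption 2.2 is immediate for a semialgebraic density with given bounds on its values and support. It also holds for nondegenerate Gaussian densities with rational parameters: restrict to an ellipsoid whose Mahalanobis radius is polynomial in $L$ and $p$, truncate the exponential series, and round the normalizing constant. The stages need not be independent.

We use cylindrical algebraic decomposition. In such a decomposition of $\mathbb R^n$, the cylinder over each cell of an induced decomposition of $\mathbb R^{n-1}$ is cut into graphs of continuous functions, called *sections*, and the *bands* between them.

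**Lemma 2.1** *For a fixed number of variables, the following are computable in polynomial time.*

*(i) A cylindrical decomposition on whose cells a given finite family of polynomials has constant signs, with descriptions of the cells, their order in each cylinder, and the sign vectors that occur.*

*(ii) A quantifier-free description of a set defined by a prenex first-order formula over the reals.*

*(iii) For a semialgebraic $S\subset\mathbb R^n\times\mathbb R$ with finite fibers, the polynomially many functions that give the $j$-th smallest point of a fiber.*

*(iv) For a semialgebraic $S\subset\mathbb R^n\times\mathbb R^m$, a semialgebraic map $\mu$ on the projection of $S$ such that $(x,\mu(x))\in S$.*

**Proof:** Parts (i) and (ii) are due to Collins [13]; see also [14, Chapter 11]. In (iii), $S$ is a union of sections, which we list in order. For (iv) with $m=1$, take the lowest cell of $S$ in each cylinder. Select the section itself, the midpoint of a bounded band, the point at distance one from the end of a half-bounded band, or $0$ for a whole line. For larger $m$, select one coordinate at a time. □

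Suppose that the graph of $g:\mathbb R^n\to\mathbb R$ is described by a family $\mathcal P\subset\mathbb Z[x,y]$. Then

$$\text{for every } x \text{ there is } P\in\mathcal P \text{ with } P(x,g(x))=0 \text{ and } P(x,\cdot)\not\equiv0. \tag{4}$$

Otherwise all signs would be constant for $y$ near $g(x)$, and the graph would contain a vertical segment.

## 3 Piecewise rational approximation

In this section, we prove the property that keeps the cost-to-go functions small in size.

**Definition 3.1** *A piecewise rational function on $\mathbb R^n$ is given by a finite semialgebraic partition and, for each part, a quotient of polynomials whose denominator does not vanish on that part.*

By (4), a semialgebraic function selects a root of a polynomial. We will express this root approximately as a symmetric rational function of *all* the complex roots. Thom's lemma identifies a real root by the signs of the derivatives at that root [15]. The next lemma is a quantitative counterpart that also excludes the complex roots.

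**Lemma 3.1** *Let $P\in\mathbb C[y]$ have degree at most $D$ and largest coefficient modulus $1$. Put $u_0(y):=y$ and $u_j(y):=P^{(j)}(y)$ for $1\le j\le D$. Let $0<\delta\le1$ and $\sigma:=\delta^D/8$. If $z\in[-1,1]$ and $w\in\mathbb C$ are roots of $P$ with $|w-z|\ge\delta$, then for some $j$,*

$$|u_j(w)-u_j(z)|\ge\tfrac14\max\{|u_j(z)|,\sigma\}. \tag{5}$$

**Proof:** Put $h:=w-z$. If $|h|\ge1$, take $j=0$. Otherwise let $c_i:=P^{(i)}(z)h^i$ and $M:=\max_i|c_i|$. The coefficients of $(y-z)^i$ have total modulus at most $2^i$, so Taylor expansion at $z$ gives $1\le e^2\max_i|P^{(i)}(z)|$. Hence $M\ge\sigma$. As $c_0=0$, we have $M=|c_{j+1}|$ for some $j\ge0$. Then

$$|h|^j\,\big|P^{(j)}(w)-P^{(j)}(z)\big|=\Big|\sum_{i\ge1}\frac{c_{j+i}}{i!}\Big|\ge(3-e)M\ge\frac M4 .$$

Since $P(w)=P(z)$, this forces $j\ge1$. Finally, $M/|h|^j\ge\max\{|P^{(j)}(z)|,\sigma\}$. □

It therefore suffices to know each $u_j(z)$ to constant relative accuracy, down to the scale $\sigma$. For each $j$, this leaves only polynomially many possibilities.

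**Theorem 3.1** *Fix $n$. Given a semialgebraic function $g:\mathbb R^n\to[-1,1]$ and $p\in\mathbb N$, one can compute in polynomial time a piecewise rational function $G$ with $|G-g|\le2^{-p}$ on all of $\mathbb R^n$.*

**Proof:** Let $\mathcal P$ describe the graph, and let $D$ bound its degrees. Put $\delta:=2^{-p-1}$, $\sigma:=\delta^D/8$ and $\eta:=1/(5D)$.

By (4) and Lemma 2.1(ii), we can partition $\mathbb R^n$ into polynomially many semialgebraic sets, on each of which the following are fixed:

- a polynomial $P=\sum_i a_i(x)y^i\in\mathcal P$ with $P(x,g(x))=0$;
- the degree $\ell\ge1$ of $P(x,\cdot)$;
- an index $i_0$ maximizing $|a_i(x)|$.

We work on one such set and write $P_x:=P(x,\cdot)/a_{i_0}(x)$ and $z:=g(x)$. Let $u_j$ be the functions of Lemma 3.1 for $P_x$. The numbers $u_j(z)$ are real and have modulus at most $(D+1)!$.

First, we construct discs that isolate $z$. A *test* is a triple $(j,c,\rho)$ with

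$$0\le j\le D,\qquad c\in\{-32\tau,-31\tau,\dots,32\tau\},\qquad \rho\in\{\tau(1+i/D):0\le i\le D\},$$

where $\tau$ is a power of two in $[\sigma/16,(D+1)!]$. The number $\nu$ of tests is polynomial in $D$ and $p$. A test is *admissible at $x$* if $|u_j(z)-c|<\rho$ and no complex root $w$ of $P_x$ satisfies

$$(1-\eta)\rho\le|u_j(w)-c|\le(1+\eta)\rho. \tag{6}$$

For a root $w$, put $\iota(w):=1$ if $|u_j(w)-c|<\rho$ for every admissible test, and $\iota(w):=0$ otherwise. Clearly $\iota(z)=1$. We claim that

$$\iota(w)=0\quad\text{whenever } |w-z|\ge\delta. \tag{7}$$

For each $j$, choose $\tau$ with $16\tau\le\max\{|u_j(z)|,\sigma\}<32\tau$, and choose $c\in\tau\mathbb Z$ nearest to $u_j(z)$. The $D+1$ annuli (6) belonging to this $\tau$ and $c$ are disjoint. Since $P_x$ has at most $D$ roots, one of them gives an admissible test. If (5) holds for this $j$, then $|u_j(w)-c|\ge4\tau-\tau/2>\rho$. So Lemma 3.1 proves (7). For $j=0$, the test just constructed has $\rho\le1/8$.

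Next, we replace the discs by rational filters. For an integer $m\ge2$, let

$$Q_x(w):=\prod_{(j,c,\rho)\text{ admissible at }x}\left(1+\Big(\frac{u_j(w)-c}{\rho}\Big)^m\right),\qquad \psi(w):=\frac1{Q_x(w)} .$$

Put $\theta:=(1+\eta)^{-m}$ and $\theta':=(1+2\theta)^\nu-1$. Choose $m=O(D\log(\nu D/\delta))$ so that $\theta'\le\delta/(4D)$. At a root $w$, admissibility shows that each factor of $\psi$ is finite and within $2\theta$ of the indicator of $|u_j(w)-c|<\rho$. Hence $|\psi(w)-\iota(w)|\le\theta'$. We also have

$$|(w-z)\psi(w)|\le\delta\,\iota(w)+\theta' . \tag{8}$$

For $|w-z|<1$, this follows from (7). For $|w-z|\ge1$, use the admissible test with $j=0$ and $\rho\le1/8$. The number $r:=|w-c|/\rho$ satisfies $r\ge7$ and $r\ge|w-z|$. The corresponding factor of $\psi$, multiplied by $w-z$, has modulus at most $r/(r^m-1)\le2\theta$. Thus the left side of (8) is at most $2\theta(1+2\theta)^{\nu-1}\le\theta'$.

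Summing over the roots with multiplicity, define

$$G(x):=\frac{\sum_w w\,\psi(w)}{\sum_w\psi(w)} .$$

With $b:=\sum_w\iota(w)\ge1$, the denominator has modulus at least $b-1/4$, and

$$|G(x)-z|\le\frac{\delta b+\delta/4}{b-1/4}\le2\delta=2^{-p}.$$

It remains to compute $G$. Admissibility of one test is a first-order condition on $x$ with the three additional variables $z$, $\operatorname{Re}w$ and $\operatorname{Im}w$. Eliminate them separately for each test. By Lemma 2.1(i), the resulting polynomials have polynomially many sign vectors, and each sign vector determines the set of admissible tests. Let $C_x$ be the $\ell\times\ell$ companion matrix of $P_x$. On the part belonging to one sign vector,

$$G(x)=\frac{\operatorname{tr}\big(C_x\operatorname{adj}Q_x(C_x)\big)}{\operatorname{tr}\operatorname{adj}Q_x(C_x)} .$$

The denominator equals $\det Q_x(C_x)\sum_w\psi(w)\ne0$. Clearing powers of $a_\ell a_{i_0}$ gives a quotient of polynomials in $x$ with polynomially bounded degrees and coefficient lengths. As $n$ is fixed, it is computable in polynomial time. □

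Extracting roots from filtered power sums is a classical device [16]. Here the filters act on the derivatives, so the root itself never has to be located on a fine grid.

**Corollary 3.1** *Fix $n$. Given semialgebraic functions $g_1,\dots,g_M$ on $\mathbb R^n$ and an integer $H\ge1$ bounding all $|g_i|$, one can compute in polynomial time a piecewise rational function within $2^{-p}$ of $\sum_i g_i$ everywhere.*

**Proof:** Apply Theorem 3.1 to each $g_i/H$ with error at most $2^{-p}/(MH)$. Refine all the partitions simultaneously by Lemma 2.1(i). There are polynomially many parts, and on each we add $M$ fractions. □

## 4 Efficient method for computing expectations

In this section, we eliminate an integral while keeping the other variables as parameters. We begin by locating the singularities of the integrand. The estimate below is an elementary version of the Bernstein inequalities for algebraic functions [17].

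**Lemma 4.1** *Fix $n$. Let $g:\mathbb R^n\times\mathbb R\to[-1,1]$ be semialgebraic, described by polynomials of degree at most $D$. One can compute in polynomial time semialgebraic functions $0=\alpha_0(x)\le\dots\le\alpha_J(x)=1$ with the following property. Whenever $\alpha:=\alpha_j(x)<\beta:=\alpha_{j+1}(x)$, the function $\phi(t):=g(x,\alpha+t(\beta-\alpha))$ is analytic on $(0,1)$ and*

$$\frac{|\phi^{(m)}(t)|}{m!}\le2^{6D^3}\Big(\frac{2}{\min\{t,1-t\}}\Big)^m,\qquad m\ge0. \tag{9}$$

**Proof:** Let $\mathcal P\subset\mathbb Z[x,\xi,y]$ describe the graph, and take a cylindrical decomposition for $\mathcal P$. Let $\mathcal R\subset\mathbb Z[x,\xi]$ contain, for each $P=\sum_i a_iy^i\in\mathcal P$, all coefficients $a_i$ and all principal subresultant coefficients of each truncation $\sum_{i\le\ell}a_iy^i$ and its $y$-derivative. Recall that the vanishing pattern of these subresultant coefficients determines the degree of the greatest common divisor [14, Chapter 4].

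For each $x$, call $\xi\in[0,1]$ a *breakpoint* if one of the following holds:

- $\xi\in\{0,1\}$;
- $(x,\xi)$ lies on a section of the induced decomposition of $\mathbb R^{n+1}$;
- $\xi$ is the real part of a complex zero of some $R(x,\cdot)\not\equiv0$, $R\in\mathcal R$.

The breakpoints form a semialgebraic set with finite fibers. Enumerate them by Lemma 2.1(ii) and (iii), repeating the value $1$ when a fiber is exhausted.

Fix $x$ and consecutive breakpoints $\alpha<\beta$, and suppress $x$. The graph of $g$ over $(\alpha,\beta)$ lies in one cell. So $g$ is continuous there and, by (4), satisfies $\sum_i a_i(\xi)g(\xi)^i=0$ for one $P\in\mathcal P$ that is not identically zero in $(\xi,y)$.

On the strip $\Omega:=\{\xi\in\mathbb C:\alpha<\operatorname{Re}\xi<\beta\}$, each member of $\mathcal R$ vanishes identically or nowhere. Thus $P(\xi,\cdot)$ has constant degree and a constant number of distinct roots on $\Omega$. These roots have locally constant multiplicities. Each is a simple root of a suitable $y$-derivative of $P$, and is therefore locally holomorphic. Since $\Omega$ is simply connected, $g$ extends holomorphically to $\Omega$.

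Now let $\xi_0\in(\alpha,\beta)$ and $r:=\min\{\xi_0-\alpha,\beta-\xi_0\}$, and let $U$ be the disc $|\xi-\xi_0|\le r/2$. The zeros of each $a_i\not\equiv0$ lie at distance at least $r$ from $\xi_0$. Hence

$$2^{-D}\le|a_i(\xi)/a_i(\xi_0)|\le2^D\qquad\text{on }U.$$

If $g(\xi)\ne0$, the two largest terms of $\sum_i a_i(\xi)g(\xi)^i=0$ are nonzero, and their moduli differ by a factor of at most $D$. So for some $i>l$,

$$\Big|(i-l)\log_2|g(\xi)|-\log_2|a_l(\xi_0)/a_i(\xi_0)|\Big|\le2D+\log_2D\le3D .$$

The finite values of $\log_2|g|$ on $U$ therefore lie in at most $D^2$ intervals of length at most $6D$. Since $U$ is connected and $|g(\xi_0)|\le1$, we get $|g|\le2^{6D^3}$ on $U$. Cauchy's estimate gives (9). □

The following theorem is the central result on which the algorithm rests.

**Theorem 4.1** *Fix $n$ and $d$. Given a semialgebraic function $g$ on $\mathbb R^n\times[0,1]^d$, an integer bound on $|g|$, and $p\in\mathbb N$, one can compute in polynomial time a piecewise rational function $G$ such that*

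$$\Big|G(x)-\int_{[0,1]^d}g(x,\xi)\,d\xi\Big|\le2^{-p}\qquad\text{for all }x\in\mathbb R^n .$$

**Proof:** Extend $g$ by zero. First let $d=1$, and scale so that $|g|\le1$. We use geometrically graded quadrature, as in [18].

Put $q:=p+3$ and $m:=6D^3+q$. Discard $[0,2^{-q}]$ and $[1-2^{-q},1]$. Divide each interval $[2^{-i-1},2^{-i}]$, $1\le i<q$, and its mirror image about $1/2$, into four equal pieces. On each piece, integrate the polynomial interpolant at $m$ equally spaced nodes. This defines polynomially many rational nodes $t_l$ and weights $w_l$, computable in polynomial time.

Suppose that $|\phi|\le1$ and that (9) holds. A piece of length $h$ is at distance at least $4h$ from $\{0,1\}$. The interpolation error on it is therefore at most

$$h^m\sup|\phi^{(m)}|/m!\le2^{6D^3-m}=2^{-q}.$$

Hence $|\int_0^1\phi-\sum_l w_l\phi(t_l)|\le3\cdot2^{-q}$. Apply this between consecutive breakpoints of Lemma 4.1. The lengths $\Delta_j:=\alpha_{j+1}-\alpha_j$ sum to one, so

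$$\Big|\int_0^1g(x,\xi)\,d\xi-\sum_{j,l}w_l\,\Delta_j(x)\,g\big(x,\alpha_j(x)+t_l\Delta_j(x)\big)\Big|\le2^{-p-1}.$$

Each summand is bounded by $|w_l|$, and Lemma 2.1(ii) computes its graph. Corollary 3.1 approximates the sum within $2^{-p-1}$. This proves the case $d=1$.

For general $d$, eliminate the coordinates one at a time, with error at most $2^{-p}/d$ each. Every intermediate function is semialgebraic with a known bound, and integration over $[0,1]$ does not enlarge earlier errors. A fixed number of polynomial-time steps takes polynomial time. □

## 5 Algorithm

The algorithm is a backward recursion that treats feasibility exactly and costs approximately. Let $h_t:=(x_1,\zeta_2,x_2,\dots,\zeta_t,x_t)$ denote a history, and identify $h_T$ with $(x;\zeta)$.

Given $\epsilon\in(0,1)$, let $\delta=2^{-p}$ be the largest power of two not exceeding $\epsilon/(5T)$. Take $\pi_p$ and $K_p$ from Assumption 2.2, and put $\mathcal B_t:=[-K_p,K_p]^{d_t}$. Define

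$$g(x;\zeta):=\begin{cases}(2K_p)^d\,f(x;\zeta)\,\pi_p(\zeta),&(x;\zeta)\in\mathcal K,\ \zeta\in\Xi,\\0,&\text{otherwise.}\end{cases} \tag{10}$$

Including the density in the cost avoids conditional distributions.

**Algorithm 5.1:** *An elimination algorithm for Problem* (1)–(3)

1. Set $\mathcal K_T:=\mathcal K\cup\{(x;\zeta):\zeta\notin\Xi\}$. Compute a piecewise rational $G_T$ with $|G_T-g|\le\delta$ by Corollary 3.1.
2. For $t=T,T-1,\dots,1$:
   - (a) Compute the projection $\mathcal D_t$ of $\mathcal K_t$ that forgets $x_t$.
   - (b) Compute $U_t(h_{t-1},\zeta_t):=\inf\{G_t(h_t):x_t\text{ such that }h_t\in\mathcal K_t\}$ on $\mathcal D_t$. Set $U_t:=0$ elsewhere.
   - (c) Compute a semialgebraic rule $x_t=\mu_t(h_{t-1},\zeta_t)$ that satisfies $h_t\in\mathcal K_t$ and $G_t(h_t)\le U_t(h_{t-1},\zeta_t)+\delta$ on $\mathcal D_t$. Set $\mu_t:=0$ elsewhere.
   - (d) If $t\ge2$, compute $\mathcal K_{t-1}:=\{h_{t-1}:(h_{t-1},\zeta_t)\in\mathcal D_t\text{ for almost every }\zeta_t\in\mathbb R^{d_t}\}$.
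   - (e) If $t\ge2$, use Theorem 4.1 to compute a piecewise rational $G_{t-1}$ within $\delta$ of the average of $U_t$ over $\zeta_t\in\mathcal B_t$.
3. If $\mathcal K_1=\emptyset$, report infeasibility. Otherwise return $(\mu_1,\dots,\mu_T)$ and a rational number $v$ within $\delta$ of $U_1$.

For $t=1$ the arguments are empty, so $U_1$ is a number and $\mu_1$ is a point. "Almost every" refers to Lebesgue measure.

## 6 Convergence and complexity

In this section, we bound the error and the running time of Algorithm 5.1 and derive two consequences. Let $V(x_1)$ be the infimum of (1) over feasible policies with first decision $x_1$, and let $v^\star$ be the optimal value.

**Theorem 6.1** *Under Assumptions 2.1 and 2.2, $\mathcal K_1$ is exactly the set of first decisions of feasible policies, and $|V-G_1|\le2T\delta$ on $\mathcal K_1$. If $\mathcal K_1\ne\emptyset$, the returned policy is feasible, its cost is at most $v^\star+\epsilon$, and $|v-v^\star|\le\epsilon$.*

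**Proof:** A policy is feasible exactly when $h_T\in\mathcal K_T$ for almost every $\zeta\in\mathbb R^d$. For such a policy, let $I_t$ be the average of $G_t(h_t)$ over $\mathcal B_2\times\dots\times\mathcal B_t$. In particular $I_1=G_1(x_1)$. Assumption 2.2 and (10) give

$$|\mathbb E f(x^\zeta;\zeta)-I_T|\le2\delta. \tag{11}$$

Consider any feasible policy. By Fubini's theorem and backward induction, $h_t\in\mathcal K_t$ almost everywhere for every $t$. In particular $x_1\in\mathcal K_1$. Moreover, $G_t(h_t)\ge U_t(h_{t-1},\zeta_t)$ almost everywhere, so $I_t\ge I_{t-1}-\delta$. By (11), the cost is at least $G_1(x_1)-(T+1)\delta$.

Conversely, start at any $x_1\in\mathcal K_1$ and follow $\mu_2,\dots,\mu_T$. Forward induction shows that $h_t\in\mathcal K_t$ almost everywhere, so this policy is feasible. Steps (c) and (e) give $I_t\le I_{t-1}+2\delta$. By (11), its cost is at most $G_1(x_1)+2T\delta$.

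This proves the assertions about $\mathcal K_1$ and $V$. It also shows that $v^\star\ge U_1-2T\delta$ and that the returned policy costs at most $U_1+(2T+1)\delta$. The remaining assertions follow from $5T\delta\le\epsilon$. □

**Theorem 6.2** *Fix the dimension $N$. Under Assumptions 2.1 and 2.2, Algorithm 5.1 runs in time polynomial in $L$ and $\log(1/\epsilon)$. It decides whether (1)–(3) is feasible. If so, it returns the optimal value within $\epsilon$ and a feasible, $\epsilon$-optimal semialgebraic policy.*

**Proof:** Correctness is Theorem 6.1. The function $g$ is a sum of semialgebraic terms with a computable bound of polynomial bit length, so Corollary 3.1 applies. All $G_t$ and $U_t$ are bounded in modulus by $\sup|g|+T\delta$.

Steps (a) and (b) are instances of Lemma 2.1(ii), and Step (c) is an instance of Lemma 2.1(iv). A semialgebraic set has measure zero exactly when it contains no ball. Hence Step (d) is also an instance of Lemma 2.1(ii). Step (e) is Theorem 4.1 after rescaling the box.

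Each step involves $O(N)$ variables and takes time polynomial in $p$ and in the length of the earlier outputs. There are $O(N)$ steps, so the total time is polynomial. □

Two examples illustrate the scope of the theorem.

First, the matrix recourse cost $\min\{\operatorname{tr}Y:Y\succeq0,\ Y\succeq M(x;\zeta)\}$, for a symmetric polynomial matrix $M$, equals $\sum_i\lambda_i(M)_+$. By Descartes' rule, the signs of the coefficients of $u\mapsto\det((y+u)I-M)$ determine the number of eigenvalues above $y$. So Lemma 2.1 computes each term in polynomial time, and the entries of $Y$ need not be counted in $N$.

Second, the objective $-\log\det F$ used in [1] is covered when $a:=\det F$ lies in $[1/K,K]$ on the feasible set. Indeed, $\ln a=\int_0^1(a-1)/(1+u(a-1))\,du$, so one appends a stage with a uniform variable and no decision.

For convex problems, the first stage can be large.

**Theorem 6.3** *Fix $N-n_1$, and let Assumptions 2.1 and 2.2 hold. Suppose that $F$ and $f$ are affine in $x$ and are given by their coefficients, which are polynomials in $\zeta$. Suppose also that the set $X_1$ of first decisions of feasible policies is given by a rational linear matrix inequality, together with rational balls $B(a,r)\subset X_1\subset B(a,R)$, $r>0$. Then a feasible, $\epsilon$-optimal policy is computable in time polynomial in the input length and $\log(1/\epsilon)$.*

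**Proof:** The function $V$ is convex on $X_1$. Assumption 2.2 yields an integer $H\ge\mathbb E\Lambda\ge|V|$ of polynomial bit length. At each rational point of $X_1$, Theorem 6.2 evaluates $V$ to any precision in polynomial time.

Put $\theta:=\epsilon/(8H)$ and $X':=a+(1-\theta)(X_1-a)$. By convexity, $\inf_{X'}V\le v^\star+\epsilon/4$. The $\theta r/2$-neighborhood of $X'$ lies in $X_1$, and $V$ is $4H/(\theta r)$-Lipschitz there. The convex body

$$\{(x_1,y):x_1\in X',\ V(x_1)\le y\le H+2\}$$

has known inner and outer balls and a polynomial-time weak membership oracle. Weak linear optimization over such a body takes oracle-polynomial time [19, Section 4.3]. Minimize $y$ with a tolerance of polynomial bit length that is small relative to this neighborhood and Lipschitz constant. This gives a rational $x_1\in X_1$ with $V(x_1)\le v^\star+\epsilon/2$. Apply Theorem 6.2 with this $x_1$ fixed and accuracy $\epsilon/2$. □

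Newman [20] proved that rational functions approximate $|x|$ at a root-exponential rate. We now obtain a stretched-exponential rate for value functions of several variables.

**Theorem 6.4** *Let $V:[0,1]^n\to\mathbb R$ be Hölder continuous. Suppose that $V$ is semialgebraic, or is the restriction of the first-stage value function of a problem satisfying Assumptions 2.1 and 2.2. Then there are $c,C>0$ and rational functions $r_m$ of degree at most $m$, with no poles on the cube, such that $|V-r_m|\le C\exp(-m^c)$ on the cube.*

**Proof:** By Theorem 3.1, or Theorems 6.1 and 6.2, there is a piecewise rational $G$ of size polynomial in $p$ with $|G-V|\le2^{-p}$ on the cube. Let $q_1,\dots,q_M$ be its denominators and the nonzero polynomials describing its parts. Put $q:=\prod_jq_j$.

For each of the polynomially many attained sign vectors $\sigma\in\{\pm1\}^M$, write $G=A_\sigma/B_\sigma$ on the corresponding set. Choose $H\ge1$, of polynomial bit length, bounding all the polynomials $q_j$, $q/q_j$ and $qA_\sigma/B_\sigma$ in modulus on the cube.

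Following Newman, for $\lambda=2^{-\ell}$ define

$$Z(t):=\prod_{j=0}^{\ell}(t+2^{-j})^{2\ell},\qquad S(t):=\frac{Z(t)-Z(-t)}{Z(t)+Z(-t)} .$$

Then $S$ is odd, has no real poles, and satisfies $|S|\le1$. For $t\in[\lambda,1]$, one of the ratios $|t-2^{-j}|/(t+2^{-j})$ is at most $1/3$, and all are at most one. Thus $|S(t)-1|\le2\cdot9^{-\ell}\le\lambda$. Set

$$\omega_\sigma:=\prod_j\frac{1+\sigma_jS(q_j/H)}2,\qquad R:=\sum_\sigma\omega_\sigma\,q^2A_\sigma/B_\sigma .$$

The weights are nonnegative and sum to at most one. If all $|q_j|\ge\lambda H$, the true sign vector has weight at least $1-M\lambda$. Otherwise $|q|\le\lambda H^2$. In both cases,

$$|R-q^2G|\le2M\lambda H^3\qquad\text{on the cube}. \tag{12}$$

To avoid dividing by small values of $q$, we average over nearby points. Let $E:=\max\{1,\deg q\}$ and $x_u:=(1-\eta)x+\eta u$ for $u\in\{0,1/E,\dots,1\}^n$. By Hölder continuity, some $\eta=2^{-O(p)}$ ensures $|V(x_u)-V(x)|\le2^{-p}$. The polynomial $q$ has a coefficient of modulus at least one. Lagrange interpolation on the grid $\{x_u\}$ therefore gives

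$$\max_u|q(x_u)|\ge\gamma:=(E+1)^{-n}\big(\eta/(2E)\big)^{nE}.$$

Define $r(x):=\sum_uR(x_u)\big/\sum_uq(x_u)^2$. By (12), it differs from a convex combination of the values $G(x_u)$ by at most $2(E+1)^nM\lambda H^3/\gamma^2$. This is at most $2^{-p}$ for some $\ell$ polynomial in $p$. Hence $|r-V|\le3\cdot2^{-p}$, and the degree of $r$ is polynomial in $p$. Taking $p$ to be a sufficiently small power of $m$ proves the theorem. □

## 7 Hardness results

We now show that the restrictions on the dimensions are needed. Part (i) below is due to Hanasusanto, Kuhn and Wiesemann [21], following Dyer and Stougie [22], and part (ii) is an immediate consequence. Part (iii) uses the known idea that a parametric linear program can run through exponentially many configurations [23, 24].

**Theorem 7.1** *Consider stochastic linear programs with bounded variables whose right-hand sides are affine in independent uniform variables on $[0,1]$. Computing the optimal value within $2^{-p}$, with $p$ in unary, is #P-hard in each of the following cases:*

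*(i) two stages and one decision variable;*

*(ii) at most one decision variable and one random variable per stage;*

*(iii) two stages and one random variable.*

**Proof:** By [21], computing $\mathbb E(a^{\mathsf T}\zeta-b)_+$ to this accuracy is #P-hard. This is the value of a problem with one recourse variable, which proves (i). For (ii), reveal one coordinate of $\zeta$ per stage and let the decision variables carry the partial sums.

For (iii), consider a sequence of gates

$$y_i^*=\ell_i(\zeta,y^*_1,\dots,y^*_{i-1})_+,\qquad i=1,\dots,M,$$

where each $\ell_i$ is affine with integer coefficients of total modulus at most $A\ge1$. Put $\theta:=1/(2A+1)$. We claim that $y^*$ solves

$$\min\Big\{\sum_i\theta^iy_i:\ 0\le y_i\le A^M,\ \ y_i\ge\ell_i(\zeta,y_1,\dots,y_{i-1})\Big\}. \tag{13}$$

It is feasible. For another feasible $y$, put $e:=y-y^*$. Then $(-e_i)_+\le A\sum_{j<i}|e_j|$, so

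$$\sum_i\theta^i(-e_i)_+\le\frac{A\theta}{1-\theta}\sum_j\theta^j|e_j|=\frac12\sum_j\theta^j|e_j| .$$

This gives $\sum_i\theta^ie_i\ge0$, proving the claim. The expected values of (13) with and without the last gate therefore differ by $\theta^M\mathbb Ey_M^*$. So it suffices to prove hardness of computing $\mathbb Ey_M^*$.

Let $a_1,\dots,a_n,b$ be positive integers. Define $z_0:=\zeta$ and $z_j:=2z_{j-1}-2(2z_{j-1}-1)_+$. These are iterates of the tent map. Each is uniform, and the indicators $v_j$ of $z_{j-1}>1/2$ are independent fair bits. With $H:=2^{n+2}\sum_ja_j$, put

$$\tilde v_j:=\big(H(2z_{j-1}-1)\big)_+-\big(H(2z_{j-1}-1)-1\big)_+ .$$

Then $\mathbb E|\tilde v_j-v_j|\le1/(2H)$. Take $(a^{\mathsf T}\tilde v-b)_+$ as the last gate. The number $2^n\mathbb Ey_M^*$ is within $1/8$ of the integer

$$W(b):=\sum_{v\in\{0,1\}^n}(a^{\mathsf T}v-b)_+ .$$

Finally, $W(b)-W(b+1)$ counts the vectors $v$ with $a^{\mathsf T}v>b$. Counting knapsack solutions is #P-hard [25]. □

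## 8 Concluding remarks and future research

We have shown that, in fixed dimension and under Assumptions 2.1 and 2.2, multi-stage stochastic semidefinite programs with continuous distributions can be solved in time polynomial in the number of correct digits. The proof adds approximate integration to the operations supported by quantifier elimination, with an error bound that holds at every parameter value.

The result is theoretical. The degree of our polynomial bound grows very rapidly with $N$, and we have not implemented the method. It would be useful to know the best possible degree for convex problems. It is also natural to ask whether a convex value function in Theorem 6.4 has an approximate semidefinite representation of size polylogarithmic in $1/\epsilon$. Such a representation would allow barrier methods to be applied directly.

## References

1. Gafour, A., Alzalg, B.: A barrier Lagrangian dual method for multi-stage stochastic convex semidefinite optimization. Preprint (2022)
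2. Zhao, G.: A Lagrangian dual method with self-concordant barriers for multi-stage stochastic convex programming. Math. Program. **102**, 1–24 (2005)
3. Mehrotra, S., Özevin, M.G.: Decomposition-based interior point methods for two-stage stochastic semidefinite programming. SIAM J. Optim. **18**, 206–222 (2007)
4. Shapiro, A.: On complexity of multistage stochastic programs. Oper. Res. Lett. **34**, 1–8 (2006)
5. Lan, G.: Complexity of stochastic dual dynamic programming. Math. Program. **191**, 717–754 (2022)
6. Leclère, V.: SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713 (2026)
7. Forcier, M., Gaubert, S., Leclère, V.: Exact quantization of multistage stochastic linear problems. SIAM J. Optim. **34**, 533–562 (2024)
8. Comte, G., Lion, J.-M., Rolin, J.-P.: Nature log-analytique du volume des sous-analytiques. Illinois J. Math. **44**, 884–888 (2000)
9. Lairez, P., Mezzarobba, M., Safey El Din, M.: Computing the volume of compact semi-algebraic sets. Proc. ISSAC, 259–266 (2019)
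10. Koiran, P.: Approximating the volume of definable sets. Proc. FOCS, 134–141 (1995)
11. Yomdin, Y.: Analytic reparametrization of semi-algebraic sets. J. Complexity **24**, 54–76 (2008)
12. Binyamini, G., Novikov, D.: Complex cellular structures. Ann. Math. **190**, 145–248 (2019)
13. Collins, G.E.: Quantifier elimination for real closed fields by cylindrical algebraic decomposition. Lecture Notes in Comput. Sci. **33**, 134–183 (1975)
14. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
15. Coste, M., Roy, M.-F.: Thom's lemma, the coding of real algebraic numbers and the computation of the topology of semi-algebraic sets. J. Symbolic Comput. **5**, 121–129 (1988)
16. Delves, L.M., Lyness, J.N.: A numerical method for locating the zeros of an analytic function. Math. Comp. **21**, 543–560 (1967)
17. Roytwarf, N., Yomdin, Y.: Bernstein classes. Ann. Inst. Fourier **47**, 825–858 (1997)
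18. Schwab, C.: Variable order composite quadrature of singular and nearly singular integrals. Computing **53**, 173–194 (1994)
19. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
20. Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. **11**, 11–14 (1964)
21. Hanasusanto, G.A., Kuhn, D., Wiesemann, W.: A comment on "Computational complexity of stochastic programming problems". Math. Program. **159**, 557–569 (2016)
22. Dyer, M., Stougie, L.: Computational complexity of stochastic programming problems. Math. Program. **106**, 423–432 (2006)
23. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. **19**, 213–219 (1980)
24. Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. ACM Trans. Algorithms **15**, Article 5 (2019)
25. Dyer, M.E., Frieze, A.M.: On the complexity of computing the volume of a polyhedron. SIAM J. Comput. **17**, 967–974 (1988)
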